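# A short proof of selection consistency for Bayesian subset modeling in partially linear models, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cai and Li (2021) stated that Bayesian subset modeling with diffusing prior (BSM-DP) is strongly selection consistent in partially linear models with $\ln p=o(n)$, among models of size $O(n/\ln p)$. We give a short proof that treats known and unknown variance together and keeps all of their rates and constants. It bounds the square roots of the posterior odds by a single sum, which is controlled by the chi-squared moment generating function. The printed statement is false without further hypotheses. We add four, each implicit in the original proof, and show by counterexample that none can be omitted when the variance is unknown. For Gaussian covariates the only addition needed is a mild upper bound on the coefficients, which bounded coefficients satisfy.

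*AMS 2010 subject classifications:* primary 62G08; secondary 62J05

*Keywords:* Bayesian variable selection; Difference-based method; Fractional moment; Selection consistency

## 1. Introduction

The partially linear model (PLM) combines a linear effect of covariates $X\in\mathbb R^p$ with a smooth effect of a scalar $U\in[0,1]$:
$$Y=f(U)+X^\top\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2).\tag{1}$$
When $\beta$ is sparse, one wants to recover its support without estimating $f$. Yatchew [14] and Wang, Brown and Cai [13] remove $f$ approximately by sorting the observations by $U$ and taking differences.

On the Bayesian side, George and McCulloch [4] selected variables through latent inclusion indicators. Johnson and Rossell [5] studied the property that the posterior probability of the true model tends to one, now called strong selection consistency. Narisetty and He [8] obtained it for linear models with $\ln p=o(n)$ by letting the slab variance diverge. Wang, Cai and Li [12] combined such a prior with differencing. Their main result is strong selection consistency in the PLM, with known variance [12, Theorem 4] and with unknown variance [12, Theorem 5].

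We know of no other proof of that result. The proof in [12] follows the plan of [8], as does the linear-model analysis in [7]. It runs separate union bounds over three classes of models, using tail inequalities for quadratic forms, and then revisits the classes for unknown variance. For linear regression, Rossell [9] instead sums expected posterior probabilities, which he bounds by integrating tail inequalities.

In this paper, one inequality covers every wrong model and both treatments of the variance, and one Gaussian moment calculation sums it. The main proof uses no external concentration result. Summing square roots is an idea familiar from [1, 11]. Our other tool is the convexity argument behind the theorems of Jung and Kirszbraun [2, 6], which we use to give many residual signals a common center. Roy, Tewari and Zhu [10] showed earlier, using entropy integrals and unspecified constants, that the spread of these signals matters for best subset selection.

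We do not prove the statement of [12] verbatim, because it is false. We keep its Conditions A–F and collect in Condition G what its proof uses but those conditions do not imply. The conclusion, the signal threshold and the bound on model size are unchanged.

Section 2 gives the model and results, Section 3 the counterexamples, and Section 4 the proofs. Section 5 is a brief discussion.

## 2. Bayesian subset modeling with diffusing prior

### 2.1. Model and notation

Take $n$ observations from (1), sorted by $U$, with errors independent of the covariates. Write $Y=\alpha+X\beta+\epsilon$, where $\alpha_i=f(U_i)$. The variance $\sigma^2$ is fixed and $p=p_n\to\infty$. As in [12], we condition on $X$ and $U$ unless stated otherwise.

Let $D$ be the $(n-m)\times n$ matrix whose $i$th row has $d_{m+1},\dots,d_1$ in columns $i,\dots,i+m$ and zeros elsewhere. Its sign is irrelevant, so take $d_1\ge0$. For a constant $C>0$, put
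$$y=C^{1/2}DY,\qquad Z=C^{1/2}DX,\qquad \xi=y-Z\beta,\qquad J=(0,\ I_{n-m}),\qquad N=D-J.$$

A model is a set $M\subseteq\{1,\dots,p\}$. The working model of BSM-DP is $Y\sim\mathcal N(\alpha+X_\gamma\beta_\gamma,\sigma^2I)$, with the following priors.

- The indicators $\gamma_j$ are independent Bernoulli($q$), and $\sigma^2\sim IG(a_0,b_0)$ with $a_0,b_0$ fixed.
- Given these, the $\beta_j$ are independent centered normals, with variance $\tau\sigma^2$ if $\gamma_j=1$ and $\sigma_0^2\sigma^2$ otherwise. Our $\tau$ is $\sigma_{1n}^2$ in [12].
- The density of $\alpha$ is proportional to $\sigma^{-n}\exp\{-\alpha^\top\Omega\alpha/(2\sigma^2)\}$, where $\Omega=(I-CD^\top D)^{-1}-I$.

The last prior is flat on $\ker D$, as in the proof of [12, Lemma 1]. If $C\|D\|^2=1$, the posterior is understood as a limit.

Let $A$ be the support of the true $\beta$, $s=|A|$ and $L=\ln p$. Let $P_M$ project onto the column space of $Z_M$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The competing models form the set
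$$\mathbb M=\{M\ne A:\ |M|\le m_n+s\},\qquad m_n=cn/L.$$
Call $M$ *overfitted* if $M\supset A$, and *incomplete* otherwise. Put $k_M=|M\setminus A|$ and
$$(r_M,H_M)=\begin{cases}(k_M,\ P_M-P_A),&M\text{ overfitted},\\ (k_M+s,\ P_{M\cup A}),&M\text{ incomplete}.\end{cases}$$
All order symbols are uniform over $\mathbb M$. For example, $o_P(r_ML)$ means at most $r_ML$ times a single sequence that tends to zero in probability.

### 2.2. Theoretical results

The first six conditions restate those of [12].

**Condition A** (Dimension and priors). $L=o(n)$, $q\asymp1/p$, $\tau\to\infty$, $n\tau\lambda_1\asymp p^{2+3\delta}$ for some $\delta>0$, and $C\le\min\{1,\|D\|^{-2}\}$.

**Condition B** (Identifiability). For some $K>1+4/\delta$, every incomplete $M$ with $|M|\le Ks$ satisfies
$$\|(I-P_M)Z\beta\|^2>\sigma^2(4+4\delta+\kappa)sL.$$

**Condition C** (Design). $(\lambda_2/\lambda_1)^s=O(p^\kappa)$ for some $0<\kappa<\delta$, where
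$$\lambda_1=\min_{|M|\le m_n+s}\lambda_{\min}(X_M^\top X_M/n),\qquad \lambda_2=\lambda_{\max}(X_A^\top X_A/n).$$

**Condition D** (True model). $s=o(m_n)$, $0<c<\delta/\{(4+\delta)(2+\delta)\}$, and $\max_i|U_i-U_{i-1}|=O(n^{-c_1})$ for some $0<c_1\le1$.

**Condition E** (Differences). $\sum_t d_t=0$, $\sum_t d_t^2=1$, and both $1-d_1^2$ and $\sum_{l=1}^m(\sum_t d_td_{t+l})^2$ are $O(1/m)$. Also $m\to\infty$ and $m=o(n^{c_2})$ for some $0<c_2<c_1$.

**Condition F** (Smoothness). $f$ lies in a fixed Hölder ball of smoothness $\nu>1/\{2(c_1-c_2)\}$. In particular, $|f(x)-f(x')|=O(|x-x'|^{\nu\wedge1})$.

Define $\lambda_1^*$ like $\lambda_1$, with $Z$ in place of $X$.

**Condition G** (Hypotheses implicit in [12]).

(i) $\|\beta\|^2=o(\tau sL)$.

(ii) $\lambda_1=O(\lambda_1^*)$.

(iii) $2(\nu\wedge1)(c_1-c_2)>1$.

(iv) $\max\{\|P_MN\|:\ |M|\le s+m_n/\sqrt m\}\to0$.

**Remark 1.** Lemma 3(i) of [12] requires $\|\beta\|^2=O(\tau)$, which is stronger than (i). Part (ii) is asserted in the proof of Lemma 1 there, and (iii) in Step 1 of the proof of Lemma 2. Step 3 of that proof discards $N\epsilon$ on the ground that $D\to J$. That convergence holds entrywise but not in norm, and (iv) asks for it in norm on small models only.

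Write $PR(M)$ for the posterior odds of $M$ against $A$, and set
$$w_M=\Big(\frac q{1-q}\Big)^{|M|}\det(I+\tau Z_M^\top Z_M)^{-1/2},\qquad R_M=\min_b\big\{\|y-Z_Mb\|^2+\|b\|^2/\tau\big\}.$$

**Lemma 1.** *With $T=2b_0+R_A$, we have $\ln PR(M)=\ln(w_M/w_A)+\ell_M$, where*
$$\ell_M=\begin{cases}(R_A-R_M)/(2\sigma^2),&\sigma^2\text{ known},\\ -(a_0+n/2)\ln\{1-(R_A-R_M)/T\},&\sigma^2\text{ unknown}.\end{cases}\tag{2}$$
*Under Conditions A, C and G(ii),*
$$\ln(w_M/w_A)\le-(2+3\delta/2)(|M|-s)L+\kappa L/2+O(r_M).\tag{3}$$

**Lemma 2.** *Let $V_M$, $M\in\mathbb M$, be centered Gaussian vectors, arbitrarily dependent, whose covariance matrices have norm at most $1$ and rank at most $r_M$. For each fixed $\rho>0$,*
$$\sum_{M\in\mathbb M}\exp\{\|V_M\|^2/2-k_ML-\rho r_ML\}\xrightarrow{P}0.$$
*In particular, $\|V_M\|^2\le2k_ML+o_P(r_ML)$.*

Split the error as $\xi=g+\zeta$, with $g=C^{1/2}D\epsilon$ for known variance and $g=C^{1/2}J\epsilon$ for unknown variance.

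**Lemma 3.** *Under Conditions A and D–F, $\|\zeta\|^2=o_P(n)$. If G(iii) also holds, together with G(iv) for unknown variance, then*
$$\|H_M\zeta\|^2=o_P(r_ML).\tag{4}$$

**Lemma 4.** *Let $\mathcal U$ be a nonempty subset of a Euclidean space with $\|(u+u')/2\|^2\ge\Delta$ for all $u,u'\in\mathcal U$. Then some point $z$ satisfies $\|u\|^2\ge\Delta+\|u-z\|^2/2$ for all $u\in\mathcal U$.*

**Theorem 5** (Known variance). *Under Conditions A–F and G(i)–(iii),*
$$\Pr(\gamma=A\mid Y,\sigma^2,|\gamma|\le m_n+s)\xrightarrow{P}1.$$

**Theorem 6** (Unknown variance). *Under Conditions A–G,*
$$\Pr(\gamma=A\mid Y,|\gamma|\le m_n+s)\xrightarrow{P}1.$$

**Remark 2.** For small incomplete models, [12] bounds $\|(P_{M\cup A}-P_M)D\epsilon\|$ by $\|P_AD\epsilon\|$. This fails for correlated columns, since the second norm can vanish while the first does not. Lemma 4 replaces that step without enlarging the constant in Condition B.

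For Gaussian covariates, three of the four added hypotheses can be dropped.

**Theorem 7** (Gaussian covariates). *Let the rows of $X$ be independent $\mathcal N(0,\Sigma_n)$ vectors, independent of $(U,\epsilon)$. If Conditions A–F and G(i) hold for almost every sequence of designs, then the conclusions of Theorems 5 and 6 hold under the joint law of the data.*

## 3. Counterexamples

Each example satisfies Conditions A–F and three parts of G, with probability tending to one. Yet some $PR(M)$ tends to infinity, so the posterior probability of $A$ tends to zero. Examples 1–3 have i.i.d. centered rows and apply to both known and unknown variance. Example 4 has a fixed design and unknown variance. Nothing in Section 4 depends on this section.

Throughout, take
$$U_i=i/n,\quad \sigma=1,\quad p=\lfloor n^{1/3}\rfloor,\quad q=1/p,\quad \delta=7,\quad \kappa=6,\quad K=1.9,\quad \tau=p^{23}/n,\quad C=1/250.$$
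Unless changed below, $A=\{1\}$, $\beta_1=1$, $f=0$, $m=2\lfloor n^{1/5}\rfloor$, $(c_1,c_2,\nu)=(1,1/4,1)$, $d_1=\{m/(m+1)\}^{1/2}$ and $d_t=-d_1/m$ for $t\ge2$. In every example $\|D\|\le\sum_t|d_t|\le15$ and $\max_{t\ge2}|d_t|=O(1/m)$.

Let $W$ be an $n\times p$ standard Gaussian matrix. For symmetric $Q$ of bounded norm,
$$\mathbb E\|W^\top QW-\operatorname{tr}(Q)I\|_F^2=O(p^2n)=o(n^2).\tag{5}$$
Hence $W$ and $DW$ have all singular values $\{1+o_P(1)\}\sqrt n$. Since $\|N\|_F^2=O(n/m)$, also $\|N^\top DW\|^2=o_P(n)$, which gives G(iv) in Examples 1 and 2. In Examples 1, 3 and 4, Condition B holds because $\lambda_1^*$ is bounded away from zero. In Examples 2–4, $\|P_A\xi\|=O_P(1)$, so
$$R_A=\|\xi\|^2+O_P(1),\qquad T=\{C+o_P(1)\}n.$$

**Example 1** (G(i) fails). Take $X=W$, $A=\{1,2\}$ and $\beta_2=1$. For fixed $n$ and $M\ni1$, as $\beta_1\to\infty$,
$$\tau R_M/\beta_1^2\longrightarrow1-[(I+\tau Z_M^\top Z_M)^{-1}]_{11}=1-O_P(p^{-23}).$$
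For unknown variance, $\ell_{\{1\}}$ therefore has a limit that is $o_P(1)$, while $w_{\{1\}}/w_A\ge p-1$. For known variance, the displayed limit is almost surely smaller for $\{1,2,3\}$ than for $A$, so $\ell_{\{1,2,3\}}\to\infty$. Both conclusions fail if $\beta_1$ grows fast enough with $n$.

**Example 2** (G(ii) fails). Take $\beta_1=p^{-3}$ and columns
$$X_1=p^3W_1,\qquad X_2=v+\tau^{-1/2}W_2,\qquad X_3=W_1-W_2,\qquad X_j=W_j\quad(j\ge4).$$
The entries of $v$ are independent, equal to $1-n^2$ with probability $n^{-2}$ and to $1$ otherwise. They are centered, but with probability tending to one they all equal $1$, and then $Dv=0$.

Here $\lambda_1\to1$ and $\lambda_2\asymp p^6$. Condition B involves only $|M|\le1$, where the squared residual is of order $n$. As $Z\beta=\tau^{1/2}Z_2+Z_3$, we have $R_{\{2,3\}}\le\|\xi\|^2+2$, so $\ell_{\{2,3\}}\ge-O_P(1)$. By Hadamard's inequality,
$$w_{\{2,3\}}/w_A\gtrsim p^{-1}\{n\tau p^6/(n\cdot n\tau)\}^{1/2}=p^2n^{-1/2}\to\infty.$$

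**Example 3** (G(iii) fails). Take $f(u)=u$, $m=\lfloor n^{0.9}\rfloor$, $c_2=0.95$, $\nu=11$ and $X=W+n^{2/3}S$. The first column of $S$ is zero. Its other entries are independent, equal to $\pm1$ with probability $1/(2n)$ each and to $0$ otherwise.

Projecting out the columns of $S$ or $DS$ and using (5) shows that $\lambda_1\to1$ and $\lambda_1^*\to C$. Then G(iv) follows from $n^{4/3}\mathbb E\|N^\top DS\|_F^2=O(n^{4/3}p/m)=o(n)$.

Since $pm/n\to\infty$, with probability tending to one some column $S_j$ is $\pm e_i$ for a coordinate vector $e_i$ with $m/2\le i\le m$. Direct calculation gives $\|De_i\|^2\le1/m$ and $(De_i)^\top D\alpha=-i/(2n)$. Thus $\|Z_j\|^2\asymp n$ and $|Z_j^\top\xi|\asymp n^{17/30}$. It follows that $\ell_{\{1,j\}}\gtrsim n^{2/15}$, whereas $\ln(w_{\{1,j\}}/w_A)=O(\ln n)$.

**Example 4** (G(iv) fails). Let $d_1^2=(m-196)/(m+1)$. Let the next $m/2$ weights equal $(14-d_1)/m$ and the last $m/2$ equal $-(14+d_1)/m$. If $z$ is the indicator of $m/2$ consecutive rows, then
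$$\|D^\top z\|^2\ge\sum_{l\le m/2}(14l/m)^2>16\|z\|^2.$$
There are $p$ such vectors whose images have disjoint supports, so $D$ has $p$ singular values above $4$. Let the columns of $X/\sqrt n$ be corresponding orthonormal right singular vectors. Then $\lambda_1=\lambda_2=1$ and $\lambda_1^*\ge16C$.

The $Z_j$ are orthogonal, and the variables $Z_j^\top\xi/\|Z_j\|$ are independent centered normals with variance at least $16C$. Hence $\max_j(R_A-R_{\{1,j\}})\ge\{32-o_P(1)\}CL$. For unknown variance this gives $\max_j\ell_{\{1,j\}}\ge\{16-o_P(1)\}L$, while $\ln(w_{\{1,j\}}/w_A)=-12.5L+O(1)$.

## 4. Technical proofs

**Proof of Lemma 1.** Since $I-(I+\Omega)^{-1}=CD^\top D$, integrating out $\alpha$ leaves a likelihood proportional to $\sigma^{-n}\exp\{-\|y-Z_M\beta_M\|^2/(2\sigma^2)\}$. Integrating out $\beta$ and including the prior of $M$ gives $w_M\sigma^{-n}\exp\{-R_M/(2\sigma^2)\}$. This and its inverse gamma integral yield (2).

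Compare the determinants for $M$ and $A$ with the one for $M\cap A$. Each ratio is the determinant of a Schur complement, whose eigenvalues lie between the extreme eigenvalues of the full matrix. With $a=|A\setminus M|$, and since $C\|D\|^2\le1$,
$$\frac{\det(I+\tau Z_A^\top Z_A)}{\det(I+\tau Z_M^\top Z_M)}\le\frac{(1+n\tau\lambda_2)^a}{(n\tau\lambda_1^*)^{k_M}}\le e^{O(r_M)}p^{(2+3\delta)(a-k_M)+\kappa}.$$
Now (3) follows from $k_M-a=|M|-s$ and $q\asymp1/p$. □

**Proof of Lemma 2.** Call the summands $t_M$, and fix $\theta<1$ with $\theta(1+\rho)>1$. We have $\mathbb E\exp(\theta\|V_M\|^2/2)\le(1-\theta)^{-r_M/2}$ and $k_M\le r_M$. Therefore
$$\mathbb E\,t_M^\theta\le p^{-k_M}x^{r_M},\qquad x=(1-\theta)^{-1/2}p^{1-\theta(1+\rho)}\to0.$$
Among models with $r_M=r$, at most $p^r$ are overfitted. At most $2^sp^{r-s}$ are incomplete, and these occur only if $r\ge s$. So
$$\mathbb E\Big(\sum_Mt_M\Big)^\theta\le\sum_M\mathbb E\,t_M^\theta\le2\sum_{r\ge1}(2x)^r\to0.$$
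Markov's inequality gives the first claim. The second follows because, for every $\rho>0$, all $t_M\le1$ with probability tending to one. □

**Proof of Lemma 3.** We have $\sum_td_t=0$ and $\sum_{t\ge2}|d_t|\le\{m(1-d_1^2)\}^{1/2}=O(1)$. Each entry of $D\alpha$ is therefore $O\{(mn^{-c_1})^{\nu\wedge1}\}$. Thus $\|D\alpha\|^2$ is $o(n)$, and it is $o(1)$ under G(iii). This settles the case of known variance.

For unknown variance, $\zeta$ also contains $C^{1/2}N\epsilon$. Since $\|N\|_F^2=2(n-m)(1-d_1)$, we have $\|N\epsilon\|^2=O_P(n/m)$. This is $o_P(n)$, and it is $o_P(r_ML)$ when $r_M>m_n/\sqrt m$. For the remaining models, G(iv) gives $\|H_MN\|\le t_n$ for some positive $t_n\to0$. Apply Lemma 2 to $H_MN\epsilon/(\sigma t_n)$ on those models. □

**Proof of Lemma 4.** Put $h(u)=2\|u\|^2-2\Delta$. The parallelogram law gives $\|u-u'\|^2\le h(u)+h(u')$. We need a common point of the compact balls $\{z:\|u-z\|^2\le h(u)\}$, so we may assume that $\mathcal U$ is finite.

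Let $z$ minimize $\max_u\{\|u-z\|^2-h(u)\}$, with minimum $t$. Then $z$ is a convex combination $\sum_j\pi_ju_j$ of points attaining the maximum. Otherwise a small step toward the nearest point of their convex hull would lower it. Hence
$$t+\sum_j\pi_jh(u_j)=\sum_j\pi_j\|u_j-z\|^2=\frac12\sum_{j,l}\pi_j\pi_l\|u_j-u_l\|^2\le\sum_j\pi_jh(u_j),$$
and $t\le0$. □

**Proof of Theorems 5 and 6.** Multiplying $Y,f,\beta,\sigma,\sqrt{b_0}$ by one constant changes neither the odds nor the conditions. So assume $\sigma^2=1$ for known variance and $C\sigma^2=1$ for unknown variance. In both cases $\|\operatorname{Cov}(g)\|\le1$ and $\sigma^2\ge1$. Put
$$\Delta=(4+4\delta+\kappa)sL,\qquad \eta=\frac{2\delta}{4+\delta},\qquad c'=\frac{4c}{1-4c}.$$
Conditions B and D give $K>2/\eta$ and $0<c'<\eta$.

*Step 1: centers.* For incomplete $M$, let $\mathcal U_M=\{Z\beta-Z_Mb:\ b\in\mathbb R^{|M|}\}$ and
$$\Gamma_M=\begin{cases}\Delta,&|M|\le Ks/2,\\ \Delta/2,&Ks/2<|M|\le Ks,\\ 0,&|M|>Ks.\end{cases}$$
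There is a point $z_M$, not depending on $\epsilon$, such that
$$\|u\|^2\ge\Gamma_M+\|u-z_M\|^2/2\qquad\text{for all }u\in\mathcal U_M.\tag{6}$$
In the last two cases take $z_M=0$, using Condition B in the middle one. In the first case, pick $i\in A\setminus M$ and apply Lemma 4 to the union of the $\mathcal U_{M'}$ with $i\notin M'$ and $|M'|\le Ks/2$. Its hypothesis holds by Condition B, because every midpoint lies in some $\mathcal U_{M'\cup M''}$, and $M'\cup M''$ omits $i$ and has size at most $Ks$. This center depends only on $i$, so there are at most $s$ distinct nonzero centers.

For incomplete $M$, let $\Pi_M$ project onto the span of $Z_M$ and $Z\beta-z_M$. For overfitted $M$, put $\Pi_M=H_M$ and $\Gamma_M=0$. In both cases $\Pi_M$ has rank at most $r_M$, so Lemma 2 gives
$$\chi_M:=\|\Pi_Mg\|^2\le2k_ML+o_P(r_ML).\tag{7}$$

*Step 2: fit.* We claim that
$$R_A-R_M\le2\chi_M-\Gamma_M+o_P(r_ML).\tag{8}$$

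Let $M$ be incomplete. Then $R_A\le\|\xi\|^2+\|\beta\|^2/\tau$, and $R_M\ge\|u+\xi\|^2$ for some $u\in\mathcal U_M$. Write
$$u^\top\xi=(u-z_M)^\top\Pi_Mg+z_M^\top g+u^\top H_M\zeta.$$
The sum of $(z^\top g)^2/\|z\|^2$ over the distinct nonzero centers has mean at most $s\le r_M$, and (6) gives $\|z_M\|\le3\|u\|$. Together with (4), this bounds the last two terms in absolute value by $t_n\|u\|(r_ML)^{1/2}\le t_n(\|u\|^2+r_ML)/2$, where $t_n=o_P(1)$. Using G(i), then (6), and maximizing over $\|u-z_M\|$, we obtain
$$\begin{aligned}R_A-R_M&\le-(1-t_n)\|u\|^2+2\|u-z_M\|\chi_M^{1/2}+o_P(r_ML)\\&\le-(1-t_n)\Gamma_M+\frac{2\chi_M}{1-t_n}+o_P(r_ML).\end{aligned}$$
This is (8), because $\Gamma_M$ and $\chi_M$ are $O_P(r_ML)$.

Let $M$ be overfitted. Let $\hat\beta$ be the least squares estimate on $A$ and $b$ the minimizer in $R_M$, both padded with zeros, and put $u=Z(b-\hat\beta)$. Since $\|b-\hat\beta\|\le\|u\|/(n\lambda_1^*)^{1/2}$,
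$$R_A-R_M\le-\|u\|^2+2u^\top H_M\xi+\frac{2\|\hat\beta\|\|b-\hat\beta\|}\tau\le\Big\{\|H_M\xi\|+\frac{\|\hat\beta\|}{\tau(n\lambda_1^*)^{1/2}}\Big\}^2.$$
Here $\|\hat\beta\|\le\|\beta\|+\|P_A\xi\|/(n\lambda_1^*)^{1/2}$ and $n\tau\lambda_1^*\ge p^2$ eventually. Also $\|P_A\xi\|^2=O_P(sL)$, by (4) with $M=\emptyset$ if $s\ge1$. By G(i), the second term in braces is thus $O_P\{(sL)^{1/2}/p\}=o_P(1)$, and (8) follows from (4).

*Step 3: variance.* Denote the right side of (8) by $B_M$. We claim that
$$\ell_M\le B_M/2+c'k_ML+o_P(r_ML).\tag{9}$$
For known variance this is immediate. For unknown variance, $g$ is standard normal and
$$\|\xi\|^2-\|P_A\xi\|^2\le R_A\le\|\xi\|^2+\|\beta\|^2/\tau.$$
So $T=\{1+o_P(1)\}n$, by Lemma 3 and $sL=o(n)$. From (7), $k_ML\le cn+o(n)$ and $\Gamma_M=o(n)$, we get
$$|B_M|/T\le4c+o_P(1),\qquad B_M^2/T\le16c\,k_ML+o_P(r_ML).$$
Now (9) follows from (2) and the inequality $-\ln(1-x)\le x+x^2/\{2(1-|x|)\}$ for $|x|<1$.

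*Step 4: summation.* By (3) and (9),
$$\ln PR(M)\le\chi_M-\phi_ML+c'k_ML+o_P(r_ML),$$
where
$$\phi_M=(2+3\delta/2)(|M|-s)-\kappa/2+\Gamma_M/(2L).$$
Write $j=|M|$. Using $\kappa<\delta$ and $K>2/\eta$, we have the following bounds.

| Model | Lower bound on $\phi_M$ |
|---|---|
| overfitted | $(2+\delta)k_M$ |
| incomplete, $j\le Ks/2$ | $(2+3\delta/2)j+\delta s/2$ |
| incomplete, $Ks/2<j\le Ks$ | $(2+3\delta/2)j-(1+3\delta/4)s\ge(2+2\eta)j$ |
| incomplete, $j>Ks$ | $(2+\delta)(j-s)\ge(2+\eta)j$ |

In every row, $\phi_M\ge(2+\eta)k_M$ and $r_M=O(\phi_M)$. Since $c'<\eta$, there is a constant $\rho>0$ with $\phi_M-(2+c')k_M\ge3\rho r_M$. Thus, with probability tending to one,
$$\Big\{\sum_{M\in\mathbb M}PR(M)\Big\}^{1/2}\le\sum_{M\in\mathbb M}PR(M)^{1/2}\le\sum_{M\in\mathbb M}\exp\{\chi_M/2-k_ML-\rho r_ML\}.$$
The right side tends to zero in probability by Lemma 2. The posterior probability in either theorem equals $\{1+\sum_{M\in\mathbb M}PR(M)\}^{-1}$. □

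**Proof of Theorem 7.** The preceding proof uses G(iii) and G(iv) only through (4). It therefore suffices to establish G(ii) and (4) in probability.

We use [3, Theorem II.13]: for $j\le l$, the singular values of an $l\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt l$, except with probability at most $2e^{-t^2/2}$.

Let $Q$ be $D$ or, conditionally on $X_A$, the matrix $(I-P_A)D$. Because $\|N\|_F^2$, $m$ and $s$ are $o(n)$, $Q$ has $n-o(n)$ singular values at least $1/2$. Let $W$ be an independent $n\times j$ standard Gaussian matrix with $j\le m_n+s=o(n)$. Taking $t=\sqrt n/2$ gives
$$\|W\|\le2\sqrt n\qquad\text{and}\qquad\|QWb\|\ge\sqrt n\,\|b\|/5\ \text{ for all }b,\tag{10}$$
except with probability $4e^{-n/8}$. There are at most $e^{\{c+o(1)\}n}$ models and $c<1/8$, so we may use (10) for all models at once.

Writing $X_M=W(\Sigma_n)_{MM}^{1/2}$ and taking $Q=D$ gives $\lambda_1^*\ge C\lambda_1/100$, which is G(ii).

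Next, write $X_{M\setminus A}=X_AF_1+WF_2$, with $F_1,F_2$ nonrandom and $W$ an $n\times k_M$ standard Gaussian matrix independent of $(X_A,U,\epsilon)$. With $Q=(I-P_A)D$, the range of $P_{M\cup A}-P_A$ lies in the column space of $QW$. By (10), and by Lemma 2 applied conditionally on $(X_A,U,\epsilon)$,
$$\|(P_{M\cup A}-P_A)\zeta\|^2\le25\|W^\top Q^\top\zeta\|^2/n=O_P(r_ML)\,\|\zeta\|^2/n.$$
This is $o_P(r_ML)$ by the first part of Lemma 3. The same estimate for $X_A$, with $Q=D$, and Markov's inequality give $\|P_A\zeta\|^2=o_P(s)$. Together these prove (4). □

## 5. Discussion

The proof of Theorems 5 and 6 reduces to the fit bound (8) and the sum in Lemma 2. Unknown variance adds only the term $c'k_ML$, which the original bound on $c$ absorbs.

The examples show that no part of Condition G can be deleted from Theorem 6, and that none of G(i)–(iii) can be deleted from Theorem 5. They do not show that these are the weakest possible repairs. In particular, Example 4 has a fixed design, and we have not determined whether G(iv) is needed for i.i.d. non-Gaussian rows.
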